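\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\emph{#1}\par\nopagebreak\smallskip}

\title{\textbf{Exact finite-time tracking control for nonholonomic mobile robots with an arbitrarily small input margin}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Trajectory tracking is considered for nonholonomic robots with acceleration inputs, which may reverse and have no speed limit. The model is the unicycle or, more generally, a left-invariant vehicle on a connected closed matrix group whose admissible velocities and their first brackets span the Lie algebra. First, for each $\eps>0$, we construct a deterministic causal controller with memory that brings the pose and velocity errors exactly to zero in finite time, from every initial state and for every locally integrable reference input. Its input is at most $1+\eps$ times the largest input used so far by the leader, plus $\eps$. Next, if the inputs of leader and follower are bounded by $A>0$ and $B$, all leaders can be tracked if and only if $B>A$. In that case a static discontinuous feedback, which does not measure the leader's input, gives exact finite-time tracking in the limit of fast sampling. Both controllers are stable uniformly over leaders with given bounds on input and initial velocity. For the unicycle, on bounded sets of initial states, the feedback is within a constant factor as fast as any follower that knows the leader's future. We also show that a unicycle controller cannot be both convergent and uniformly stable if its correction to the leader's input is bounded near rest by a constant smaller than $2A$. Finally, exact tracking is extended to consensus and to kinematically compatible formations on any directed graph rooted at the leader.

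\section{Introduction}

A nonholonomic robot cannot move sideways, so the way in which it removes a lateral error depends on the motion of the robot it follows. A moving leader makes the linearized error dynamics controllable, whereas a leader at rest calls for a parking maneuver. Handling every leader with one controller is a long-standing difficulty, and consensus tracking and formation tracking inherit it.

Many designs exist for restricted classes of leaders. The global controller of \cite{Jiang} needs reference velocities that do not tend to zero. The laws in \cite{Do,Wang,Maghenem} treat tracking and parking together, for reference velocities that either persist or vanish sufficiently fast. In \cite{Xu}, general rooted graphs are allowed under persistency of excitation (PE) of the angular velocity. Among the most recent works, \cite{Krstic} obtains exponential docking with a leader whose speed stays away from zero, \cite{WangK} obtains finite-time capture with aligned headings but unmatched speeds, and \cite{Tariq} passes through stops with an ultimately bounded error.

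For unrestricted leaders, the transverse function approach \cite{Morin} makes the pose error converge to a prescribed neighborhood of zero. Liz\'arraga \cite{Lizarraga} showed, under regularity assumptions, that no continuous feedback of the current states, reference input and time asymptotically stabilizes all trajectories of the kinematic unicycle. The work closest to ours is that of He and Geng \cite{He}, who propose a static discontinuous law at the dynamic level. Their main theorem states global asymptotic tracking under arbitrary reference input, and they extend it to directed acyclic graphs. Three questions remain.

The first concerns convergence. The theorem of \cite{He} gives neither a rate nor an estimate that is uniform in the leader. We shall see that its control law cannot be both convergent and uniformly stable over all leaders with a sufficiently large input bound.

The second concerns actuation. The input in \cite{He} is unconstrained. One would like to know how much stronger than the leader a follower has to be.

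The third concerns information. The law of \cite{He} measures the leader's input. One would like to avoid this, and to know how much time is lost by not knowing the leader's future.

This paper addresses these questions with the following contributions.

\begin{itemize}
\item One causal controller with memory tracks every leader exactly after a finite time, with an arbitrarily small excess of input (Theorem \ref{th:single}). It needs no bound on the leader's velocity or input.
\item Under input bounds $A>0$ for the leader and $B$ for the follower, the problem is solvable exactly when $B>A$. A static feedback that does not use the leader's input then solves it in the limit of fast sampling (Theorem \ref{th:static}).
\item For the unicycle, the optimal tracking time is determined up to a constant factor on bounded sets, and knowing the future does not improve its order (Theorem \ref{th:time}). The correction to the leader's input that is needed for convergence with uniform stability has the sharp threshold $2A$ (Theorem \ref{th:mirror}).
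\item Consensus and kinematically compatible formations are reached in finite time on every directed graph rooted at the leader (Theorems \ref{th:cons} and \ref{th:form}).
\end{itemize}

Except for Theorems \ref{th:time} and \ref{th:mirror}, the results hold for all vehicles satisfying the bracket condition \eqref{eq:step}, including vehicles in $\mathrm{SE}(3)$. The main idea is that a delay creates a preview. The follower falls slightly behind, merges exactly onto an arc that it has already seen, and catches up along the leader's track.

Several tools are borrowed. Pursuit along the evader's track is classical for constant-speed vehicles \cite{Cockayne}, as is time scaling under input constraints \cite{Hollerbach}. Following with a permanent delay is used in convoy control \cite{Antonyshyn}. Lemma \ref{le:merge} is a quantitative form of the second variation argument behind the Goh condition \cite[Chapter 20]{Agrachev}. The static feedback adapts extremal aiming \cite{Krasovskii} and the inf-convolution method of \cite{CLSS,CLS}. All the statements that we need are proved below, and no theorem of \cite{He} is used.

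Section 2 describes the model and the problem. Section 3 treats one follower, then consensus, then formations. Section 4 contains analytic examples, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

The recurring symbols are listed in Table \ref{tab}. Constants denoted by $C$ or hidden in $O(\cdot)$ may change from line to line. They depend only on the vehicle model unless stated otherwise.

\begin{table}[h]\small\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$G$, $\g$, $D$ & Configuration group, its Lie algebra, admissible velocities\\
$\|\cdot\|$, $\langle\cdot,\cdot\rangle$ & Euclidean (Frobenius) norm and inner product\\
$|\cdot|$ & Any fixed norm on $D$, describing the actuators\\
$g_i$, $\xi_i$, $u_i$ & Configuration, body velocity and input of robot $i$\\
$\bar u(t)$ & Essential supremum of $|u_0|$ on $[0,t]$, possibly infinite\\
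$\chi$ & Fixed smooth nondecreasing function, $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$\\
\hline
\end{tabular}
\end{table}

\subsection{Systems described in Lie groups}

Let $G$ be a connected Lie group of $n\times n$ matrices that is closed in $\R^{n\times n}$, and write $\Ad_g\xi=g\xi g^{-1}$. The nonholonomic constraint confines the body velocity to a nonzero subspace $D\subset\g$. We assume that
\begin{equation}\label{eq:step}
D+[D,D]=\g ,
\end{equation}
where $[D,D]$ is the span of the brackets $[X,Y]=XY-YX$ with $X,Y\in D$.

\subsection{Dynamics of the system}

As in \cite{He}, drift terms are compensated and robot $i$ obeys
\begin{equation}\label{eq:sys}
\dot g_i=g_i\xi_i,\qquad \dot\xi_i=u_i,\qquad \xi_i,u_i\in D .
\end{equation}
Inputs are locally integrable, and bounds on them are meant almost everywhere. The \emph{unicycle} of \cite{He} has $G=\mathrm{SE}(2)$, heading $\theta_i$, position $\bm p_i$ and velocity $\xi_i=(\omega_i,v_i)$, with
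\[
\dot\theta_i=\omega_i,\qquad \dot{\bm p}_i=v_i(\cos\theta_i,\sin\theta_i).
\]
The bracket of turning and driving is the lateral translation, so \eqref{eq:step} holds.

\subsection{Problem Formulation}

Robot $0$ is the leader. For one follower, put $g=g_0^{-1}g_1$ and $x=(g,\xi_0,\xi_1)$. The state space $\X=G\times D\times D$ is closed in the Euclidean space $E=\R^{n\times n}\times D\times D$, and
\begin{equation}\label{eq:rel}
\dot x=f(x)+(0,u_0,u_1),\qquad f(x)=(g\xi_1-\xi_0g,\,0,\,0).
\end{equation}
The first component can also be written as
\begin{equation}\label{eq:err}
\tfrac{d}{dt}(g-I)=(g-I)\xi_1-\xi_0(g-I)+\xi_1-\xi_0 .
\end{equation}
Under bounded inputs, solutions from a bounded set remain bounded, together with $\dot x$, on bounded time intervals. The tracking error and the target are
\[
e(x)=\|g-I\|+|\xi_1-\xi_0|,\qquad \Z=\{x\in\X: e(x)=0\}.
\]
The choice $u_1=u_0$ keeps the state in $\Z$.

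\begin{definition}
A \emph{causal controller} assigns an input $u_1$ to each initial state and each $u_0$, in such a way that $u_1|_{[0,t]}$ depends only on $x(0)$ and $u_0|_{[0,t]}$. It is \emph{convergent for the bound $A$} if $e(x(t))\to0$ for all initial states and all $|u_0|\le A$. It is \emph{uniformly stable for the bound $A$} if, for every $R$, we have $\sup_te(x(t))\to0$ as $e(x(0))\to0$, uniformly over $|\xi_0(0)|\le R$ and $|u_0|\le A$.
\end{definition}

For discontinuous feedback we use the sampling solutions of \cite{Krasovskii,CLSS}, and we allow small slips.

\begin{definition}\label{de:sol}
Let $A>0$, $0<\delta\le1$, and let $k:\X\to D$ be bounded. Take instants $0=t_0<t_1<\cdots\to\infty$ with gaps at most $\delta$, any input with $|u_0|\le A$, and any measurable slips $d_i(t)\in\g$ with $\|d_i\|\le\delta$. A \emph{$\delta$-solution} is the relative state of
\[
\dot g_i=g_i(\xi_i+d_i),\qquad \dot\xi_i=u_i,\qquad u_1(t)=k(x(t_j))\ \text{ on }[t_j,t_{j+1}).
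\]
A \emph{limit solution} is a locally uniform limit of $\delta$-solutions with $\delta\to0$.
\end{definition}

By the Arzel\`a--Ascoli theorem, limit solutions exist for every initial state and every leader with $|u_0|\le A$. They solve \eqref{eq:rel} with $|u_0|\le A$ and $|u_1|\le\sup|k|$.

The problem is to obtain $x(t)\in\Z$ for all $t$ beyond a finite time, together with uniform stability. With followers $1,\dots,N$ and constant $\bar g_{0i}\in G$, the corresponding formation objective is
\begin{equation}\label{eq:form}
g_0^{-1}g_i=\bar g_{0i},\qquad \xi_i=\Ad_{\bar g_{0i}^{-1}}\xi_0\qquad(i=1,\dots,N)
\end{equation}
beyond a finite time. Consensus is the case $\bar g_{0i}=I$.

\section{Control Strategy Design}

We first design the two controllers for a single follower and study their optimality. The network results then follow along a spanning tree.

\subsection{Single Follower Tracking}

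The first lemma lets a robot merge exactly onto a known arc. Its constant does not depend on the acceleration along the arc.

\begin{lemma}[Merging Lemma]\label{le:merge}
For each $\mu>0$ there is $c=c(\mu)\in(0,1]$ with the following property. Let $0<h\le c$, let $p:[0,h]\to G$ satisfy $\dot p=p\zeta$ with $\zeta:[0,h]\to D$ continuous, and let $q_0\in G$. Suppose that
\[
\int_0^h|\zeta|\,dt\le c,\qquad \|p(0)^{-1}q_0-I\|\le ch^4 .
\]
Then there is $\eta\in C_c^\infty((0,h);D)$ with $|\dot\eta|\le\mu$ such that the solution of $\dot q=q(\zeta+\eta)$, $q(0)=q_0$, satisfies $q(h)=p(h)$.
\end{lemma}

\begin{proof}
By left invariance, assume $p(0)=I$. For $s\in[0,1]$ put $R(s)=\Ad_{p(hs)}$ and $\gamma(s)=q_0^{-1}q(hs)p(hs)^{-1}$. Then $R=\mathrm{id}+O(c)$ by Gronwall's inequality, and
\[
\gamma'=\gamma\,\Gamma,\qquad \Gamma(s)=hR(s)\eta(hs),\qquad \gamma(0)=I .
\]
We need $\gamma(1)=q_0^{-1}$.

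By \eqref{eq:step}, there are $X_j,Y_j\in D$, $1\le j\le m$, whose brackets form a basis of a complement of $D$. Write $z\in\g$ as $z=z_0+\sum_jz_j[X_j,Y_j]$, with $z_0\in D$ and $z_j\in\R$. Fix disjoint open intervals $I_j\subset(0,1)$ and subspaces $\mathcal F_j\subset C_c^\infty(I_j)$ of dimension $2\dim\g+1$. Fix also $f_0\in C_c^\infty(0,1)$ with $\int f_0=1$. By counting dimensions, there are $f_j\in\mathcal F_j$ with
\begin{equation}\label{eq:kernel}
\int_0^1f_j''\,RX_j\,ds=\int_0^1f_j'\,RY_j\,ds=0,\qquad \int_0^1(f_j')^2ds=1 .
\end{equation}
All norms on $\mathcal F_j$ are equivalent, so the $C^3$ norms of the $f_j$ are bounded independently of $p$ and $h$. Define
\[
\Phi_z=\sum_{j=1}^m|z_j|^{1/2}\big(f_j'X_j+\operatorname{sgn}(z_j)f_jY_j\big),\qquad
\eta(hs)=h\Phi_z'(s)+h^3f_0(s)z_0 .
\]
This depends continuously on $z$. There is $r=r(\mu)\in(0,1]$ such that $|\dot\eta|\le\mu$ whenever $\|z\|\le r$.

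For these $z$ we have $\Gamma=R(h^2\Phi_z'+h^4f_0z_0)=O(h^2)$, and therefore
\[
\gamma(1)=I+\int_0^1\Gamma\,ds+\int_0^1\Big(\int_0^s\Gamma\Big)\Gamma(s)\,ds+O(h^6).
\]
By \eqref{eq:kernel}, the first integral is $h^4(z_0+O(c))$. The second is $h^4\int\Phi_z\Phi_z'+O(ch^4+h^6)$. Since $\int(\Phi_z^2)'=0$ and the supports of the $f_j$, $j\ge1$, are disjoint,
\[
\int_0^1\Phi_z\Phi_z'=\frac12\int_0^1[\Phi_z,\Phi_z']
=\sum_j\frac{z_j}{2}[X_j,Y_j]\int_0^1\big((f_j')^2-f_jf_j''\big)=\sum_jz_j[X_j,Y_j].
\]
Thus $\gamma(1)=I+h^4(z+O(c))$.

For small $c$, the map $F(z)=h^{-4}\log\gamma(1)$ is continuous, takes values in $\g$, and satisfies $\|F(z)-z\|\le r/2$. Moreover, $b=h^{-4}\log q_0^{-1}\in\g$ satisfies $\|b\|\le Cc\le r/2$. The map $z\mapsto b+z-F(z)$ therefore sends the ball $\|z\|\le r$ into itself. Brouwer's theorem gives $z$ with $F(z)=b$, which means $\gamma(1)=q_0^{-1}$.
\end{proof}

\begin{lemma}\label{le:park}
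For each $\mu>0$, every state of \eqref{eq:sys} can be steered to $(I,0)$ with an input bounded by $\mu$, in a time that is bounded on bounded sets of states.
\end{lemma}

\begin{proof}
First brake to rest with a constant input. Lemma \ref{le:merge} with $\zeta=0$ and $h=c$ gives a symmetric open neighborhood $\mathcal N$ of $I$ such that the robot can move from rest at any $q$ to rest at any point of $q\mathcal N$ in time $c$. The increasing open sets $\mathcal N^j$ cover the connected group $G$, so each compact set lies in one of them.
\end{proof}

Next we let the follower replay the leader's track with a different clock. Let $\sigma$ be smooth on an interval, with $0\le\sigma(t)\le t$ and with $\dot\sigma>0$ in the interior. For constant $\gamma\in G$, the pair
\begin{equation}\label{eq:replay}
g_1(t)=\gamma\,g_0(\sigma(t)),\qquad \xi_1(t)=\dot\sigma(t)\,\xi_0(\sigma(t))
\end{equation}
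solves \eqref{eq:sys} with the causal input $u_1=\dot\sigma^2u_0(\sigma)+\ddot\sigma\,\xi_0(\sigma)$. Since $|\xi_0(\sigma)|\le|\xi_0(0)|+\sigma\bar u(t)$,
\begin{equation}\label{eq:cost}
|u_1(t)|\le\big(\dot\sigma^2+\sigma|\ddot\sigma|\big)\bar u(t)+|\ddot\sigma|\,|\xi_0(0)| .
\end{equation}

\begin{lemma}\label{le:clock}
For each $\eps>0$ there is $L\ge4$ with the following property. If $H>0$, $0\le t_0\le H$ and $T=LH$, there is a clock $\sigma$ as above on $[t_0,T]$ such that
\[
\sigma(t_0)=\dot\sigma(t_0)=0,\quad \sigma(T)=T,\quad \dot\sigma(T)=1,\quad
\dot\sigma^2+\sigma|\ddot\sigma|\le1+\eps,\quad |\ddot\sigma|\le1/H .
\]
\end{lemma}

\begin{proof}
Put
\[
s(t)=\sqrt{H^2+(t-t_0)^2}-H,\qquad \ell=t-s,\qquad \sigma=s+\chi(t/T)\,\ell .
\]
Then $0\le\ell\le2H$ and $\dot\ell\ge0$. Hence $0\le\sigma\le t$, $\dot\sigma\ge\dot s$, and the boundary conditions hold. On $[t_0,T/2]$ we have $\sigma=s$, and the inequalities follow from
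\[
\dot s^2+(s+H)\ddot s=1,\qquad 0<\ddot s\le1/H .
\]
On $[T/2,T]$ we have $t-t_0\ge T/4$, so $\dot\ell\le16/L^2$ and $|\ddot\ell|\le64/(L^2T)$. Differentiating $\sigma=t-(1-\chi(t/T))\ell$ gives $\dot\sigma=1+O(1/L)$ and $\ddot\sigma=O(1/(LT))$. Since $\sigma\le T$, both inequalities hold for large $L$.
\end{proof}

\head{1) Design of the causal controller}

Fix $\eps>0$. The controller has two modes. It applies $u_1=u_0$ once a mode is completed, and from the start if $x(0)\in\Z$.

In the \emph{global mode}, the follower uses Lemma \ref{le:park} with $\mu=\eps$ to park at the leader's initial configuration $g_0(0)$, arriving at a time $t_0$. It then follows \eqref{eq:replay} with $\gamma=I$ and the clock of Lemma \ref{le:clock} for $H=\max\{t_0,|\xi_0(0)|/\eps\}$. (If $H=0$, the state is already in $\Z$.) By \eqref{eq:cost},
\begin{equation}\label{eq:bound}
|u_1(t)|\le(1+\eps)\bar u(t)+\eps ,
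\end{equation}
and the state is in $\Z$ at the time
\begin{equation}\label{eq:Tglobal}
T=L\max\{t_0,\ |\xi_0(0)|/\eps\}.
\end{equation}

This mode alone is not stable, because it stops the follower however small the error is. Small errors are handled by the \emph{local mode}. Put $d=e(x(0))>0$, take $c=c(\eps)$ from Lemma \ref{le:merge}, and set
\[
h=(C_0d/c)^{1/4},\qquad \tau=\kappa\sqrt{h\,(1+|\xi_0(0)|)} .
\]
The constants $C_0\ge1$ and $\kappa\ge\max\{1,1/\eps\}$ are fixed below. If $h>c$ or $\tau>1$, the global mode is used. Otherwise $d\le h\le\tau/\kappa$, and we define
\[
\sigma(t)=t-h\,\chi(t/\tau-1)+h\,\chi(t/\tau-3),\qquad \tau\le t\le4\tau .
\]
This clock equals $t-h$ on $[2\tau,3\tau]$ and has $\sigma=t$, $\dot\sigma=1$ at both ends. Furthermore,
\[
|\dot\sigma-1|+\sigma|\ddot\sigma|\le Ch/\tau\le C/\kappa,\qquad |\ddot\sigma|\,|\xi_0(0)|\le C/\kappa^2 .
\]
Fix $\kappa$, depending only on $\eps$, so large that $\dot\sigma>0$ and \eqref{eq:cost} implies \eqref{eq:bound}. The mode has four stages.

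\emph{Matching the velocity.} On $[0,\tau]$, apply $u_1=u_0-(\xi_1(0)-\xi_0(0))/\tau$. This respects \eqref{eq:bound} because $d/\tau\le\eps$. It keeps $|\xi_1-\xi_0|\le d$ and gives $\xi_1(\tau)=\xi_0(\tau)$.

\emph{Falling behind.} On $[\tau,2\tau]$, follow \eqref{eq:replay} with $\gamma=g_1(\tau)g_0(\tau)^{-1}$. At time $2\tau$, test whether
\begin{equation}\label{eq:test}
\int_0^{2\tau}|\xi_0|\,dt\le c .
\end{equation}
If the test fails, switch permanently to the global mode, with $2\tau$ as the new time origin. The bound \eqref{eq:bound} remains valid.

\emph{Merging.} Suppose that \eqref{eq:test} holds. Since $c,d,\tau\le1$, Gronwall's inequality in \eqref{eq:err} gives $\|g(\tau)-I\|\le Cd$. The matrix $P=g_0(\tau)^{-1}g_0(2\tau-h)$ satisfies $\|P^{\pm1}\|\le C$. Hence
\[
\|g_0(2\tau-h)^{-1}g_1(2\tau)-I\|=\|P^{-1}(g(\tau)-I)P\|\le C_0d=ch^4 ,
\]
for a constant $C_0$ that depends only on the model. This fixes $C_0$. The arc $p(t)=g_0(2\tau-h+t)$, $0\le t\le h$, has been completely observed at time $2\tau$. Take $\eta$ from Lemma \ref{le:merge} for this arc and $q_0=g_1(2\tau)$, and apply
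\[
u_1(t)=u_0(t-h)+\dot\eta(t-2\tau),\qquad 2\tau\le t\le2\tau+h .
\]
This respects \eqref{eq:bound}. At time $2\tau+h\le3\tau$, the follower satisfies \eqref{eq:replay} with $\gamma=I$.

\emph{Catching up.} Follow \eqref{eq:replay} with $\gamma=I$ until $T=4\tau$, when the state is in $\Z$.

\begin{theorem}[Single Follower Tracking]\label{th:single}
Assume \eqref{eq:step} and let $\eps>0$. For every initial state and every locally integrable reference input, the above causal controller satisfies \eqref{eq:bound}, and there is a finite $T$ such that
\[
g_1(t)=g_0(t),\qquad \xi_1(t)=\xi_0(t)\qquad\text{for all }t\ge T .
\]
Moreover, for every $A$ and every bounded $\K\subset\X$ there is $C=C(\eps,A,\K)$ such that $x(0)\in\K$ and $|u_0|\le A$ imply
\begin{equation}\label{eq:holder}
T+\sup_{t\ge0}e(x(t))\le C\,e(x(0))^{1/8}.
\end{equation}
In particular, the same controller is uniformly stable for every bound $A$.
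\end{theorem}

\begin{proof}
Only \eqref{eq:holder} remains to be shown. For $x(0)\in\K$ we have $\tau\le Cd^{1/8}$, and the integral in \eqref{eq:test} is at most $2\tau(|\xi_0(0)|+A\tau)$. Hence there is $d_*>0$ such that for $0<d\le d_*$ the local mode is selected and completed, with $T=4\tau\le Cd^{1/8}$.

For $d>d_*$, either $T\le4$, or the global mode starts by time $2$ from a bounded set of states. Then $T$ is bounded by Lemma \ref{le:park} and \eqref{eq:Tglobal}, so again $T\le Cd^{1/8}$. Finally, $\dot x$ is bounded on $[0,T]$, which gives $e(x(t))\le d+CT$.
\end{proof}

\head{2) Design of the static feedback}

We now remove the memory and the measurement of $u_0$. Fix $0<A<B$. Let $W(x)$ be the infimum of the times $T$ for which some causal controller achieves $|u_1|\le B$ and $x(T)\in\Z$, starting from $x$, for all leaders with $|u_0|\le A$. Since the follower can stay in $\Z$, every $T>W(x)$ is such a time.

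\begin{lemma}\label{le:value}
\begin{enumerate}
\item[(i)] $W$ vanishes exactly on $\Z$, and $W\le Ce^{1/8}$ on each bounded set.
\item[(ii)] $|W(x)-W(y)|\le C\|x-y\|^{1/8}$ on each bounded set.
\item[(iii)] Let $0<s<W(y)$ and $|w|\le A$. There is a solution $y(\cdot)$ of \eqref{eq:rel} from $y$, with $u_0\equiv w$ and $|u_1|\le B$, such that $W(y(s))\le W(y)-s+s^2$.
\end{enumerate}
The constants depend on $A$, $B$ and the bounded set.
\end{lemma}

\begin{proof}
(i) Apply Theorem \ref{th:single} with $(1+\eps)A+\eps\le B$. Positivity off $\Z$ follows from the local bound on $\dot x$.

(ii) Take $T\in(W(x),W(x)+1)$ and a controller that reaches $\Z$ from $x$ at time $T$. Starting from $y$, respond to each $u_0$ with the input that this controller would use from $x$. Gronwall's inequality gives $e(y(T))\le C\|x-y\|$, with $y(T)$ in a bounded set. Continuing with Theorem \ref{th:single} yields $W(y)\le T+C\|x-y\|^{1/8}$. Let $T\downarrow W(x)$, and exchange $x$ and $y$.

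(iii) Take a controller that reaches $\Z$ from $y$ at time $W(y)+s^2$. Restricted to leaders with $u_0=w$ on $[0,s]$, it defines a causal controller from $y(s)$ that needs only the remaining time.
\end{proof}

To obtain a single feedback on all of $\X$, we regularize $W$ with a weight that depends on the state. Choose locally bounded functions $Q\ge1$, $L_f$ and $S$ on $\X$ such that
\[
|W(x)-W(y)|\le Q(x)\|x-y\|^{1/8},\qquad \|f(x)-f(y)\|\le L_f(x)\|x-y\|
\]
for $y\in\X$ with $\|x-y\|\le1$, and $\|f(x)+(0,u_0,u_1)\|\le S(x)$ for $|u_0|\le A$, $|u_1|\le B$. Given $\nu\in(0,1)$, choose a smooth $\rho:E\setminus\Z\to(0,\infty)$ such that, on $\X\setminus\Z$,
\begin{equation}\label{eq:rho}
\rho^{15}W\le1,\qquad Q^2\rho\le W/2,\qquad Q^2\big(2L_f\rho+15S\|\nabla\rho\|\big)\le\nu/2 .
\end{equation}
Such a function exists. Indeed, \eqref{eq:rho} follows from an inequality $\rho+\|\nabla\rho\|\le b$, where $b$ has a positive lower bound on each compact subset of $\X\setminus\Z$. Take a locally finite smooth partition of unity $(\psi_j)_{j\ge1}$ on $E\setminus\Z$ with compact supports. Put $\rho=\sum a_j\psi_j$, with $a_j>0$ so small that $a_j(\psi_j+\|\nabla\psi_j\|)\le2^{-j}b$ on $\X\setminus\Z$.

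Set $\lambda=\rho^{-15}$. For $x=(g,\xi_0,\xi_1)\notin\Z$, define
\begin{equation}\label{eq:V}
V(x)=\min_{y\in\X}\big\{W(y)+\lambda(x)\|x-y\|^2\big\}.
\end{equation}
Select a minimizer $y=(g^y,\xi_0^y,\xi_1^y)$ and choose
\begin{equation}\label{eq:k}
k(x)\in\operatorname*{arg\,min}_{|u|\le B}\ \langle\xi_1-\xi_1^y,\,u\rangle .
\end{equation}
On $\Z$, put $V=0$ and $k=0$.

\begin{lemma}\label{le:decrease}
The function $V$ is continuous and $W/2\le V\le W$. For each compact $\K\subset\X\setminus\Z$ and all sufficiently small $\delta$, every sampling step of a $\delta$-solution that starts at $x\in\K$ and has length $s$ satisfies
\[
V(x(s))\le V(x)-(1-\nu)s .
\]
\end{lemma}

\begin{proof}
Let $y$ be a minimizer in \eqref{eq:V} and $r=\|x-y\|$. Functions without an argument are evaluated at $x$. Comparison with the candidate $x$ gives $\lambda r^2\le W(x)-W(y)$, so $r\le1$ by \eqref{eq:rho}. Then $\lambda r^2\le Qr^{1/8}$, so $r^{1/8}\le Q^{1/15}\rho$, and
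\begin{equation}\label{eq:gap}
\lambda r^2\le W(x)-W(y)\le Q^2\rho\le W(x)/2 .
\end{equation}
Hence $W/2\le V\le W$, which gives continuity at $\Z$. Off $\Z$, the function $V$ is locally the minimum of a jointly continuous function over a fixed compact set, so it is continuous.

Now let $x\in\K$ and let $y$ be the selected minimizer. Constants may depend on $\K$ and on the feedback. Choose $w$ maximizing $\langle\xi_0-\xi_0^y,w\rangle$ over $|w|\le A$. By \eqref{eq:gap}, $W(y)>\delta\ge s$ for small $\delta$. Lemma \ref{le:value}(iii) then supplies a solution $y(t)$, whose follower input we call $u_1^y$.

Put $\Delta(t)=x(t)-y(t)$. The choices of $w$ and $k(x)$ give
\[
\langle\xi_0-\xi_0^y,\,u_0(t)-w\rangle\le0,\qquad \langle\xi_1-\xi_1^y,\,k(x)-u_1^y(t)\rangle\le0 .
\]
Both states move by $O(\delta)$, and the slips are $O(\delta)$. Therefore $\langle\Delta(0),\dot\Delta(t)\rangle\le L_fr^2+O(\delta)$. It follows that
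\[
\|\Delta(s)\|^2\le(1+2L_fs)r^2+O(\delta s).
\]
Since $\|x(s)-x\|\le Ss+O(\delta s)$, we also have
\[
\lambda(x(s))\le\lambda\big(1+15Ss\|\nabla\rho\|/\rho\big)+O(\delta s).
\]
Use $y(s)$ as a candidate in \eqref{eq:V}. By \eqref{eq:gap} and \eqref{eq:rho},
\begin{align*}
V(x(s))&\le W(y)-s+\lambda r^2+s\lambda r^2\big(2L_f+15S\|\nabla\rho\|/\rho\big)+O(\delta s)\\
&\le V(x)-(1-\nu/2)s+O(\delta s).
\end{align*}
This proves the claim for small $\delta$.
\end{proof}

\begin{theorem}[Static Feedback Tracking]\label{th:static}
Assume \eqref{eq:step} and let $A>0$. If $B\le A$, no causal controller with $|u_1|\le B$ is convergent for the bound $A$. If $B>A$ and $0<\nu<1$, the feedback \eqref{eq:k} satisfies $|k|\le B$ and has the following properties.
\begin{enumerate}
\item[(i)] Every limit solution lies in $\Z$ for all $t\ge T=W(x(0))/(1-\nu)$, and \eqref{eq:holder} holds on bounded sets of initial states.
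\item[(ii)] For each $R>0$ there is $T_R$ with the following property. For each $r>0$ and all sufficiently small $\delta$, every $\delta$-solution with $e(x(0))\le R$ and $\sup_t|\xi_0(t)|\le R$ satisfies $e(x(t))\le r$ for all $t\ge T_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B\le A$. Take a constant $u_0$ with $|u_0|=A$, and a linear functional $\phi$ of norm one with $\phi(u_0)=A$. Then $\phi(\xi_0-\xi_1)$ is nondecreasing, so convergence fails if it is initially positive.

Let $B>A$. Suppose that a limit solution avoids $\Z$ on a compact interval. On this interval the approximating $\delta$-solutions eventually lie in a compact subset of $\X\setminus\Z$. Summing Lemma \ref{le:decrease} and passing to the limit shows that $V(x(t))+(1-\nu)t$ is nonincreasing there. Since $0\le V\le W$, the solution reaches $\Z$ by time $T$. It cannot leave, because $V$ is continuous, vanishes exactly on $\Z$, and decreases along the solution off $\Z$. Lemma \ref{le:value}(i) and the bound on $\dot x$ give \eqref{eq:holder}.

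For (ii), let $\K=\{e\le R,\ |\xi_0|\le R\}$ and $T_R=1+\max_\K W/(1-\nu)$. For small $\delta$, all $\delta$-solutions from $\K$ satisfy $e\le\min\{r,R\}$ on $[T_R,3T_R]$. Otherwise a subsequence would converge to a limit solution contradicting (i). At a sampling instant in $[T_R,2T_R]$ the state is again in $\K$, and the argument can be repeated indefinitely.
\end{proof}

\begin{remark}
The guaranteed time of the static feedback is thus within any prescribed factor $1/(1-\nu)$ of the best guaranteed time of any causal controller. The feedback is defined through $W$ and is not in closed form. At a fixed sampling rate we claim only the practical tracking in (ii). The controller of Theorem \ref{th:single} is exact with ordinary solutions, but no robustness is claimed for it.
\end{remark}

\head{3) The optimal tracking time of the unicycle}

For the unicycle, let $\theta\in(-\pi,\pi]$ represent $\theta_1-\theta_0$. Let $\alpha$ and $\beta$ be the longitudinal and lateral components of $\bm p_1-\bm p_0$ in the follower's frame. Then
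\begin{equation}\label{eq:uni}
\dot\theta=\omega_1-\omega_0,\qquad
\dot\alpha=\omega_1\beta+v_1-v_0\cos\theta,\qquad
\dot\beta=-\omega_1\alpha+v_0\sin\theta .
\end{equation}
Define
\[
\Lambda(x)=\max\Big\{|\xi_1-\xi_0|,\ |\theta|^{1/2},\ |\alpha|^{1/2},\
\min\big\{|\beta|^{1/4},(|\beta|/|\xi_0|)^{1/3}\big\}\Big\},
\]
where the last quotient is $\infty$ if $\xi_0=0$.

\begin{theorem}[Optimal Tracking Time]\label{th:time}
Consider the unicycle, with $0<A<B$ and a bounded set $\K\subset\X$. There is $C=C(A,B,\K)$ such that, for all $x\in\K$:
\begin{enumerate}
\item[(i)] every solution from $x$ with $|u_0|\le A$ and $|u_1|\le B$, whether causally generated or not, needs time at least $\Lambda(x)/C$ to reach $\Z$;
\item[(ii)] $W(x)\le C\Lambda(x)$.
\end{enumerate}
Hence, for each leader with $|u_0|\le A$, limit solutions of \eqref{eq:k} from $\K$ reach $\Z$ within a constant factor of the least time possible with full knowledge of that leader's future. For this feedback, the exponent in \eqref{eq:holder} improves to $1/4$, which is optimal.
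\end{theorem}

\begin{proof}
Write $s_0=|\xi_0(0)|$ and $\Lambda=\Lambda(x)$. Constants may depend on $A$, $B$ and $\K$.

(i) Let $x(T)\in\Z$. Since $\Lambda$ is bounded on $\K$, we may assume $T\le1$. Integrating backwards from $T$ gives $|\xi_1-\xi_0|\le CT$ on $[0,T]$, and then $\|g-I\|\le CT^2$ by \eqref{eq:err}. Both speeds are at most $s_0+CT$. The last equation of \eqref{eq:uni} therefore gives $|\beta(0)|\le CT^3(s_0+T)$. These bounds imply $\Lambda\le CT$.

(ii) Since $W$ is bounded on $\K$, we may assume that $\Lambda>0$ is small. Initially $|\beta|\le\Lambda^3\max\{\Lambda,s_0\}$. We choose large constants $K_1,K_2,K_3\ge1$ in this order, and the upper bound on $\Lambda$ last.

\emph{Fast leader: $s_0\ge K_3\Lambda$.} Prescribe functions $\theta(t)$ and $\alpha(t)$ with Lipschitz first derivatives and with the correct initial values and derivatives. The follower realizes them by taking
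\[
\omega_1=\omega_0+\dot\theta,\qquad v_1=\dot\alpha-\omega_1\beta+v_0\cos\theta ,
\]
where $\beta$ solves the last equation of \eqref{eq:uni}. As long as the velocities and $\ddot\theta$ are bounded, differentiation gives
\[
u_1=u_0+(\ddot\theta,\ddot\alpha)+O(|\theta|+|\alpha|+|\beta|).
\]
Thus $|u_1|\le B$ if $|(\ddot\theta,\ddot\alpha)|\le(B-A)/2$ and the pose error is small.

Initially $\theta,\alpha=O(\Lambda^2)$ and $\dot\theta,\dot\alpha=O(\Lambda)$. Bring these four quantities to zero by cubic polynomials on $[0,t_1]$, where $t_1=K_1\Lambda$. The second derivatives are $O(1/K_1)$, and we fix $K_1$ so that they meet the above bound. On this interval $\theta,\alpha=O(\Lambda^2)$ and $\omega_1,v_0=O(s_0)$. Hence $\beta_1=\beta(t_1)=O(s_0\Lambda^3)$, with a constant independent of $K_2$ and $K_3$.

Let $t_2=K_2\Lambda$. Choose $w\in\{v_0,\omega_0\}$ with $|w(0)|\ge s_0/C$. Whatever $K_2$ is, a sufficiently large $K_3$ ensures $(t_1+t_2)|\dot w|\le|w(0)|/2$. On $[t_1,t_1+t_2]$ define
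\[
\psi(t)=\frac{2}{w(0)t_2}\int_{t_1}^tw,\qquad
P(t)=-\frac{2\beta_1}{w(0)t_2}\,\chi'(\psi(t)).
\]
Then $1/t_2\le\dot\psi\le3/t_2$ and $|\ddot\psi|\le1/t_2^2$. Consequently
\[
P=O(\Lambda^2/K_2),\qquad \dot P=O(\Lambda/K_2^2),\qquad \ddot P=O(1/K_2^3).
\]
Prescribe $(\theta,\alpha)=(\arcsin P,0)$ if $w=v_0$, and $(\theta,\alpha)=(0,-P)$ if $w=\omega_0$. Fix $K_2$ so that the second derivatives meet the required bound, and then fix $K_3$. In both cases $\dot\beta=wP$, so $\beta=\beta_1(1-\chi(\psi))$. The functions $P$ and $\dot P$ vanish at both ends of the interval, and $\psi(t_1+t_2)\ge1$. Hence $x(t_1+t_2)\in\Z$. The pose error is $O(\Lambda^2)$ throughout, and the input is causal. This proves $W\le(K_1+K_2)\Lambda$.

\emph{Slow leader: $s_0<K_3\Lambda$.} Take $\eps$ with $(1+\eps)A+\eps\le B$, and use the global mode with the following parking maneuver. Measure errors from the fixed configuration $g_0(0)$, so that \eqref{eq:uni} holds with $\omega_0=v_0=0$. Initially $\xi_1=O(\Lambda)$, $\theta,\alpha=O(\Lambda^2)$ and $\beta=O(\Lambda^4)$.

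Brake to rest, turn in place to rest at $\theta=0$, and drive straight to rest at $\alpha=0$. With inputs bounded by $\eps$, this takes time $O(\Lambda)$ at speeds $O(\Lambda)$. Thus $\alpha=O(\Lambda^2)$ throughout, and $\dot\beta=-\omega_1\alpha$ leaves $\beta=O(\Lambda^4)$. Lemma \ref{le:merge} with $\zeta=0$ removes this error in time $O(\Lambda)$. Hence $t_0=O(\Lambda)$, and \eqref{eq:Tglobal} gives $W=O(\Lambda)$.

The final assertions follow from Theorem \ref{th:static}(i) and $\Lambda\le Ce^{1/4}$. For robots at rest with a purely lateral offset we have $\Lambda=e^{1/4}$, so (i) excludes a larger exponent.
\end{proof}

\head{4) The necessary size of the correction}

Tracking laws usually add to $u_0$ a correction that is small when the error is small. The controllers above are not of this kind, and the next result explains why. If the leader moves with the opposite of the follower's body velocity, a lateral offset is conserved. As in \cite{Lizarraga}, the bad reference is piecewise constant, but here no regularity of the controller is assumed.

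\begin{theorem}[Correction Threshold]\label{th:mirror}
Consider the unicycle, and let $0\le M<2A$. Let $\mathcal O\subset\X$ be an open neighborhood of $(I,0,0)$. Suppose that, for all $|u_0|\le A$, a causal controller satisfies $|u_1-u_0|\le M$ until the state first leaves $\mathcal O$. Then it is not both convergent and uniformly stable for the bound $A$. If $\mathcal O=\X$, it is not convergent. Both conclusions fail for every $M>2A$.
\end{theorem}

\begin{proof}
Start the robots at rest, with equal headings and a small lateral offset $b\in(0,1)$. Put $\bar\xi=(\xi_0+\xi_1)/2$ and $\varphi=(\theta_0+\theta_1)/2$, using continuous headings. Let $(z_1,z_2)$ be the components of $\bm p_1-\bm p_0$ in the frame with heading $\varphi$. Then $z_2(0)=b$ and
\[
\dot z_2=-\frac{\omega_0+\omega_1}{2}\,z_1+(v_0+v_1)\sin\frac{\theta_1-\theta_0}{2},\qquad
\dot{\bar\xi}=u_0+\frac{u_1-u_0}{2}.
\]
Take an integer $l\ge2$ with $(1+1/l)M\le2A$. Put $h_j=1/(j+l)$, $t_0=0$ and $t_{j+1}=t_j+h_j$, so that $t_j\to\infty$. On $[t_j,t_{j+1})$ set $u_0=-\bar\xi(t_j)/h_j$ if the state has not left $\mathcal O$ by time $t_j$, and $u_0=0$ otherwise. By causality, this recursion defines a fixed reference input.

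We have $\bar\xi(0)=0$. Before the exit, induction gives $|\bar\xi(t_{j+1})|\le Mh_j/2$, so the next value of $u_0$ has norm at most $Mh_j/(2h_{j+1})\le A$. Also $e^{t_{j+1}}\le(j+l)/(l-1)$. Up to the exit time, we therefore have
\[
|\bar\xi(t)|\le Ce^{-t}/l,\qquad \|\bm p_1-\bm p_0\|\le1+Ct^2,\qquad |\dot z_2|\le C(1+t^2)e^{-t}/l ,
\]
with $C$ depending on $A$. For large $l$, it follows that $|\bar\xi|\le b$ and $\|\bm p_1-\bm p_0\|\ge z_2\ge b/2$ up to the exit time. This settles the case $\mathcal O=\X$.

If the controller is uniformly stable and $b$ is small, then $e$ stays small. So does $\xi_0=\bar\xi-(\xi_1-\xi_0)/2$ up to the exit time. The state therefore never leaves $\mathcal O$, and convergence fails. Finally, for $M>2A$, the controller of Theorem \ref{th:single} with $(2+\eps)A+\eps\le M$ is convergent, is uniformly stable, and satisfies $|u_1-u_0|\le M$.
\end{proof}

\begin{remark}
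Near $(I,0,0)$, the law of \cite[Theorem 1]{He} satisfies $|u_1-u_0|\le M_0+Ce(x)|u_0|$, where $M_0$ depends only on the gains. Indeed, its discontinuous terms are arctangents. Consider any bounded convention at its singular points under which it defines a causal controller. Theorem \ref{th:mirror} then applies for every $A>M_0/2$, with $\mathcal O$ small enough. Thus no tuning of that law provides the uniform guarantees of Theorem \ref{th:single}.
\end{remark}

\subsection{Consensus Tracking}

Consider a fixed directed graph on $\{0,\dots,N\}$ in which every follower can be reached from the leader. Cycles are allowed. Let $n_i\le N$ be the length of a shortest path from $0$ to $i$, and let $\pi(i)$ be the predecessor of $i$ on such a path. Follower $i$ treats $\pi(i)$ as its leader, with relative state $x_i=(g_{\pi(i)}^{-1}g_i,\xi_{\pi(i)},\xi_i)$. Because any positive margin suffices, a given margin $B-A$ can be divided among the levels by setting
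\[
B_j=A+j(B-A)/N,\qquad j=0,\dots,N .
\]

\begin{theorem}[Consensus Tracking]\label{th:cons}
Assume \eqref{eq:step} and a graph as above.
\begin{enumerate}
\item[(i)] Let each follower use the controller of Theorem \ref{th:single}. For all initial states and every locally integrable $u_0$, consensus holds after a finite time, and $|u_i(t)|\le(1+\eps)^{n_i}(1+\bar u(t))-1$.
\item[(ii)] Let $0<A<B$ and $|u_0|\le A$. Let follower $i$ use \eqref{eq:k} for the bounds $(B_{n_i-1},B_{n_i})$, with value function $W_i$ and its own sampling instants. Then $|u_i|\le B$, and every limit solution of the network is in consensus for $t\ge\max_iW_i(x_i(0))/(1-\nu)$.
\end{enumerate}
In both cases, for $|u_0|\le A$ and initial states in a bounded set, the consensus time and the errors $e(x_i(t))$ are at most $C\max_ie(x_i(0))^{1/8}$, with $C$ independent of the leader's input.
\end{theorem}

\begin{proof}
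In (i), each parent is a trajectory of \eqref{eq:sys} with a locally integrable input, so Theorem \ref{th:single} applies on every edge of the tree. By \eqref{eq:bound}, one plus the running supremum of the input grows by at most the factor $1+\eps$ along an edge.

In (ii), the parent's input is always bounded by $B_{n_i-1}$. Each $x_i$ is therefore a $\delta$-solution for its own pair of bounds, and Theorem \ref{th:static} applies on all edges simultaneously. In both cases, $x_i\in\Z$ for all $i$ means consensus, and \eqref{eq:holder} gives the estimate.
\end{proof}

\subsection{Formation Tracking}

The desired configuration $g_i^*=g_0\bar g_{0i}$ has body velocity $\xi_i^*=\Ad_{\bar g_{0i}^{-1}}\xi_0$. Call the formation \emph{kinematically compatible} with the leader if $\xi_i^*(t)\in D$ for all $i$ and $t$. This inclusion is necessary whenever \eqref{eq:form} holds. Under it, $(g_i^*,\xi_i^*)$ solves \eqref{eq:sys} with input $u_i^*=\Ad_{\bar g_{0i}^{-1}}u_0$. For a unicycle with desired offset $(\bar x,\bar y,\bar\theta)$, compatibility is the relation
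\[
(v_0-\omega_0\bar y)\sin\bar\theta=\omega_0\bar x\cos\bar\theta ,
\]
which is also required in \cite{He}. It holds for every leader if $\bar x=\bar\theta=0$.

We use the following protocol on the tree of Section 3.2, with $\bar g_{00}=I$. Follower $i$ applies $u_i=0$ until its parent signals that it is in place. The leader signals at time zero. The follower then applies Theorem \ref{th:single} to the virtual leader $g_{\pi(i)}\bar g_{0\pi(i)}^{-1}\bar g_{0i}$, and signals when its maneuver is completed.

\begin{theorem}[Formation Tracking]\label{th:form}
Assume \eqref{eq:step}, a directed graph rooted at the leader, and a constant formation that is kinematically compatible with the leader. For all initial states and any locally integrable $u_0$, the protocol achieves \eqref{eq:form} after a finite time, with
\[
|u_i(t)|\le(1+\eps)\operatorname*{ess\,sup}_{[0,t]}|u_i^*|+\eps .
\]
The completion time and the largest error relative to $(g_i^*,\xi_i^*)$ tend to zero with the initial errors, uniformly over compatible leaders with given bounds on $|\xi_0(0)|$ and $|u_0|$.
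\end{theorem}

\begin{proof}
Use induction on $n_i$. From the time $t_i$ of the parent's signal, the virtual leader equals $g_i^*$. Its velocity and input are obtained from those of the parent by a constant adjoint map. Theorem \ref{th:single} gives finite-time tracking and the input bound.

Under the stated bounds, $t_i$ tends to zero with the initial errors, by induction. The error of follower $i$ grows by $O(t_i)$ while it waits. Estimate \eqref{eq:holder} then completes the induction.
\end{proof}

\section{Examples}

\begin{example}
For the unicycle, take the maximum norm and the leader $\omega_0=0$, $v_0=\sin(t^2)/(1+t)$. Its velocity tends to zero but is not absolutely integrable, so it satisfies neither a PE condition nor an $L^1$ condition. Its input is bounded by $2$ and does not tend to zero. Theorems \ref{th:single} and \ref{th:static} apply with any follower bound $B>2$.
\end{example}

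\begin{example}
Let $G=\mathrm{SE}(3)$, and let $D$ be spanned by forward translation, pitch and yaw. Their brackets give roll and the two remaining translations, so \eqref{eq:step} holds. Theorems \ref{th:single}, \ref{th:static}, \ref{th:cons} and \ref{th:form} therefore control the full spatial pose with three inputs. They also apply to $\mathrm{SO}(3)$ with two admissible axes of rotation.
\end{example}

\begin{example}
Condition \eqref{eq:step} cannot be replaced by controllability alone, because of the rigid curves studied in \cite{Bryant}. Let $J$ be the $3\times3$ lower shift matrix, and let $G$ consist of the matrices $\left[\begin{smallmatrix}e^{\vartheta J}&q\\0&1\end{smallmatrix}\right]$ with $\vartheta\in\R$ and $q\in\R^3$. The system
\[
\dot\vartheta=\omega,\qquad \dot q=v\,(1,\ \vartheta,\ \vartheta^2/2)
\]
is left invariant, and brackets of length at most three span its Lie algebra. Let the leader move with $\vartheta=0$ and $q=(t,0,0)$. The follower's third coordinate cannot decrease while $v_1\ge0$. To remove an arbitrarily small positive error in this coordinate, the follower must reverse, and then $|v_1-v_0|>1$. Thus no controller is both convergent and stable, even with knowledge of the future.
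\end{example}

\section{Conclusion}

For vehicles satisfying \eqref{eq:step}, an arbitrarily small advantage in acceleration suffices to track every leader exactly after a finite time. When the leader's input has a known bound, a static feedback does so in the limit of fast sampling without measuring that input. For the unicycle, this feedback has the optimal order of tracking time on bounded sets, and the necessary correction has the threshold $2A$. Exact tracking extends to consensus and to compatible formations on rooted directed graphs.

Some questions remain open. We do not know the best exponent in \eqref{eq:holder} for general groups, nor a closed-form feedback that works with every positive margin. Speed limits and collision avoidance are not treated.

\end{document}
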